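# Asynch-IGB: Near-Optimal Worst-Case Speedup for Asynchronous Gradient Boosting with Inexact Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each tree in gradient boosting is fitted to the residual of the earlier ones, so parallel workers must use stale targets. We determine, up to logarithmic factors, how their worst-case speedup depends on the accuracy of the tree learner. The loss is smooth and convex, and the cost is the number of tree-building calls. Delays are arbitrary but independent of the algorithm's randomness. Suppose the learner is accessed only through its target and attains a fraction $1-\kappa\ge 1/2$ of the best correlation in a class of complexity $d$. With $p$ workers, excess training loss $\varepsilon$ and $d\ge\ln^2(dp/\varepsilon)$, the best speedup is
$$\max\Big\{1,\ \min\Big\{p,\ \frac1{\kappa^2d},\ \frac1{(d\varepsilon^2)^{1/3}}\Big\}\Big\}$$
up to such factors. A new asynchronous algorithm attains it. A lower bound for squared loss shows that no booster which outputs a linear combination of its trees does better. Deterministic boosters have only constant worst-case speedup. For additive models on data with a bounded number of nonzero features per row, feature sampling and refitting give speedup of order $\min\{p,\varepsilon^{-2/3}\}$ even at $\kappa=1/2$. This is optimal already with two nonzeros per row.

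**Index Terms:** gradient boosting, asynchronous parallel, inexact oracle, parameter server, lower bounds

## I. Introduction

Building trees is the expensive part of gradient boosting [2]. Cheng, Xia, Li and Zhang [1] proposed to let many workers build whole trees asynchronously from sampled, stale gradients. They argued that this scales when the targets are randomized, the trees fit their targets well, and the data are sparse.

Later theory points the other way. If a learner promises only a small advantage over guessing, substantial parallel speedup requires exponentially many calls [4]–[6]. Such a learner may be arbitrarily far from the best tree. These results leave open what happens when it is close to the best, as when a search is stopped at a relative optimality gap.

We show that this gap governs the speedup. With gap $\kappa$ on a class of complexity $d$, only about $1/(\kappa^2d)$ workers can be used in the worst case. That many can indeed be used, until a second limit set by the required accuracy is reached.

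Our contributions, all in the call-counting model of Section III, are the following.

1. We give asynch-IGB (inexact gradient boosting) and prove its speedup for smooth convex losses and every $\kappa\le1/2$ (Theorem 1).
2. We prove a lower bound for all randomized choices of targets. It matches Theorem 1 simultaneously in $p,\varepsilon,d$ and $\kappa$, up to logarithms (Theorem 2).
3. We prove that randomness is necessary for worst-case speedup, even with an exact learner (Theorem 3).
4. For additive models on sparse data, we show that feature sampling with refitting removes the dependence on both $d$ and $\kappa\le1/2$. Random feature sampling cannot do this on dense data (Theorem 4).

## II. Related Works and the Open Problem

Long and Servedio [3] began the study of parallel boosting. Karbasi and Larsen [4], Lyu, Wu and Yang [5], and da Cunha, Høgsgaard and Larsen [6] essentially settled its complexity for adversarial weak classifiers. They allow arbitrary aggregation, whereas we study additive models fitted to real targets. Tiomoko [7] shows, for linear learners and to first order in the step length, that averaging several randomized fits is equivalent to using a smaller step.

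The closest positive results are in convex optimization. Gaussian smoothing reduces parallel depth [8]. Depth $\tilde O(N^{1/3}\gamma^{-2/3})$ suffices for accuracy $\gamma$ in dimension $N$ [9], and Carmon et al. [10] make this work-efficient by reweighting old gradients with likelihood ratios. Our cube-root term has the same form, with $\gamma^2=\varepsilon$ and $d$ in place of the number of rows. Suggala and Netrapalli [11] parallelize calls to a perturbed optimization oracle. These works do not give the dependence of parallel complexity on a systematic oracle error.

Several of our ingredients are borrowed. Lemma 1 is the reweighting of [10], and Gaussian noise on boosting targets appears in [13]. The principle that an inexact oracle calls for less momentum is due to Devolder, Glineur and Nesterov [12]. Our server takes Frank–Wolfe steps [18] and averages with a checkpoint, as Lookahead does [14]. The lower bounds use Nemirovski's hidden directions [15], decoy hypotheses as in [4], [5], Nesterov's chain [19] and pointer chasing [20]. The sparse algorithm combines Clarkson's argument about violated constraints [16] with the overlap bound of parallel coordinate descent [17].

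**Problem: How accurate must a tree learner be for $p$ asynchronous workers to be $p$ times faster than the best serial booster?**

## III. Background

### A. Boosting

On a dataset with $N$ rows, a predictor is a vector in $\mathbb R^N$. Norms and gradients refer to $\langle a,b\rangle=\frac1N\sum_i a_ib_i$. The training loss $L\ge0$ is convex, has a $1$-Lipschitz gradient, and satisfies $L(0)\le1$. Logistic loss is an example. Another is squared loss $\frac12\|y-F\|^2$ with $\|y\|\le1$.

The base class $H=-H$ is a compact set of vectors of norm at most $1$, which we call trees. Put
$$\|g\|_*=\max_{h\in H}\langle g,h\rangle,\qquad L_a=\min_{F\in a\cdot\operatorname{conv}H}L(F).$$
An **$\varepsilon$-solution** is a forest $F$ with $L(F)\le L_1+\varepsilon$. In the worst case, serial training needs $\Theta(1/\varepsilon)$ trees to find one [18].

Let $\xi$ be the Gaussian vector with $\langle\xi,a\rangle\sim\mathcal N(0,\|a\|^2)$ for all $a$. The class has **complexity** $d\ge1$ if $\mathbb E\|\xi\|_*\le\sqrt d$. A finite class has complexity $2\ln|H|$. Trees with $J$ leaves, free leaf values and $P$ candidate splits have complexity $O(J\log(2P))$.

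### B. The Tree Learner

A learner with **gap** $\kappa\in[0,1/2]$ is a measurable map $\operatorname{Tree}:\mathbb R^N\to H$ such that
$$\langle g,\operatorname{Tree}(g)\rangle\ge(1-\kappa)\|g\|_*\quad\text{for all }g.$$
The best least-squares tree, normalized, has gap $0$. Branch and bound stopped at relative gap $\kappa$ has gap $\kappa$. Greedy top-down growth is exact for stumps, but has no such guarantee against all deeper trees.

### C. The Parameter Server

Each of $p$ workers holds one job, which is a call to the learner. At each tick, one worker delivers its tree and takes a new job. The **schedule** is the sequence of delivering workers. It is arbitrary and unknown, but fixed in advance, and delays need not be bounded.

A booster knows $L,N,d,\kappa$ and $p$. It sees $H$ only through delivered trees and outputs a linear combination of them. Its targets are unrestricted, so the row-sampled gradients of [1] are allowed.

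The cost $T$ counts all deliveries, including discarded ones. Server computation and communication are not counted. Equally fast workers take time $T/p$, so we define the **speedup** as $p/(\varepsilon T)$. All lower bounds use the round-robin schedule.

## IV. Main Idea: A Reweighted Stale Tree Acts as a Fresh Tree

Fix a noise level $\sigma>0$ and write $\mu(z)=\mathbb E\operatorname{Tree}(z+\sigma\xi)$. A tree built for an old target $c$ can stand in for a nearby target $z$.

**Lemma 1** (after [10]). *Let $u=(z-c)/\sigma$ and $\omega=\exp(\langle u,\xi\rangle-\|u\|^2/2)$. Then*
$$\mathbb E\omega=1,\qquad \mathbb E\omega^2=e^{\|u\|^2},\qquad \mathbb E[\omega\operatorname{Tree}(c+\sigma\xi)]=\mu(z).$$

*Proof.* The weight $\omega$ is the density of $\xi+u$ relative to that of $\xi$. This gives the first and third identities. The second follows from the Gaussian moment generating function. ∎

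The weight is well behaved while $\|z-c\|\le\sigma$, so the target should move slowly. We therefore give the current residual only a weight $\alpha$ and fill in the rest with a memory of earlier targets. The next lemma shows that $\alpha$ can be as small as $2\kappa$.

**Lemma 2.** *Let $\alpha\in(0,1]$ satisfy $\alpha\ge2\kappa$. Divide any vectors $r_1,\dots,r_n$ into consecutive epochs of at most $B$ terms. Start with $x=0$. Within an epoch put $z_t=(1-\alpha)x+\alpha r_t$, and at its end replace $x$ by*
$$x^+=x+\frac1B\sum_{t\in\text{epoch}}(z_t-x).\tag{1}$$
*Then*
$$\sum_{t}\langle r_t,\mu(z_t)\rangle\ \ge\ \frac12\Big\|\sum_t r_t\Big\|_*-\Big(n+\frac B\alpha\Big)\sigma\sqrt d .$$

*Proof.* The function $f(z)=\mathbb E\|z+\sigma\xi\|_*$ is convex, with $f(z)\ge\|z\|_*$ and $f(0)\le\sigma\sqrt d$. For all $w$ and $z$,
$$f(w)\ge\mathbb E\langle w+\sigma\xi,\operatorname{Tree}(z+\sigma\xi)\rangle\ge(1-\kappa)f(z)+\langle w-z,\mu(z)\rangle .$$
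Take $z=z_t$ and $w=(1-\alpha)x$. Since $f(w)\le(1-\alpha)f(x)+\alpha f(0)$, we get
$$\langle r_t,\mu(z_t)\rangle\ge\Big(1-\frac\kappa\alpha\Big)f(z_t)+\frac{1-\alpha}\alpha\big(f(z_t)-f(x)\big)-f(0).$$
The vector $x^+$ is a convex combination of $x$ and the $z_t$. Hence, over one epoch,
$$\sum_t\big(f(z_t)-f(x)\big)\ge B\big(f(x^+)-f(x)\big).$$
Put $A=B(1-\alpha)/\alpha$ and sum over epochs:
$$\sum_t\langle r_t,\mu(z_t)\rangle\ge\frac12\sum_tf(z_t)+Af(x_{\rm end})-(n+A)f(0).$$
Also $r_t=z_t+\frac{1-\alpha}\alpha(z_t-x)$, so (1) gives $\s_{}$$\sum_tr_t=\sum_tz_t+Ax_{\rm end}$. Therefore $\|\sum_tr_t\|_*\le\sum_tf(z_t)+Af(x_{\rm end})$, and the claim follows. ∎

The server must publish a new target whenever the residual has moved too far. To pay for these events, it averages the forest with its last checkpoint. By [19, Theorem 2.1.5],
$$L\Big(\frac{F+\bar F}2\Big)\le\frac{L(F)+L(\bar F)}2-\frac18\|\nabla L(F)-\nabla L(\bar F)\|^2.\tag{2}$$
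Every large movement of the residual thus yields an extra decrease of the loss.

## V. Asynch-IGB and its Analyses

### A. Asynch-IGB

Define
$$W_d(\varepsilon)=\frac1\varepsilon+p\min\Big\{\frac1\varepsilon,\ \frac{\kappa^2d}{\varepsilon}+\Big(\frac d\varepsilon\Big)^{1/3}\Big\}.$$
A stage at accuracy $\Delta$ uses
$$\beta=\frac\Delta{480},\quad\sigma=\frac{\Delta}{16\sqrt d},\quad\alpha=\max\Big\{2\kappa,\Big(\frac\Delta d\Big)^{1/3},\beta\Big\},\quad B=\Big\lceil\frac\alpha\beta\Big\rceil .$$

**Algorithm 1: One stage of asynch-IGB**

**Input:** $F\in4\operatorname{conv}H$ and $\Delta$.

**Output:** the forest of least loss seen, including the input.

**For Server:** set $x=0$ and repeat the following.

1. Open an epoch. Set $\bar F=F$ and publish $c=(1-\alpha)x-\alpha\nabla L(\bar F)$ and $\sigma$.
2. Receive pairs $(h,\xi)$, discarding those whose jobs predate this epoch. Accept the first other pair.
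3. Put $r=-\nabla L(F)$ and $z=(1-\alpha)x+\alpha r$. Compute $\omega$ as in Lemma 1.
4. Set $v=\min\{1,\beta\omega\}$ and $F\leftarrow(1-v)F+4vh$.
5. If this epoch has accepted $B$ trees, or if $\|\nabla L(F)-\nabla L(\bar F)\|>\sigma/\alpha$, close it: apply (1), set $F\leftarrow(F+\bar F)/2$, and go to 1. Otherwise go to 2.

Stop after $\lceil CW_d(\Delta)\rceil$ deliveries or $\lceil C/\Delta\rceil$ accepted trees, where $C$ is a large absolute constant.

**For Worker:** repeatedly pull $c$ and $\sigma$, draw a fresh $\xi$, and push $(\operatorname{Tree}(c+\sigma\xi),\xi)$.

The full algorithm starts at $F=0$. Let $J=\lceil\log_2(1/\varepsilon)\rceil$, and let $\delta$ be the allowed failure probability. For $j=1,\dots,J$, it runs $J-j+1+\lceil\log_2(1/\delta)\rceil$ consecutive stages with $\Delta=2^{-j}$. No worker ever waits for another.

### B. Convergence and Scalability

The theorems are proved in the Appendix. All implied constants are absolute.

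**Theorem 1.** *In the setting of Section III, let $\varepsilon,\delta\in(0,1/2]$. On every schedule, asynch-IGB uses $O(W_d(\varepsilon)\log(1/\delta))$ deliveries. Its output lies in $4\operatorname{conv}H$, contains $O(\varepsilon^{-1}\log(1/\delta))$ trees, and is an $\varepsilon$-solution with probability at least $1-\delta$.*

**Analysis: The Limit of Scalability.** We say that a booster *needs* $T$ deliveries on an instance if, given at most $T$, it misses an $\varepsilon$-solution with probability at least $4/5$. In all lower bounds the loss is squared loss and $\varepsilon$ is below a small absolute constant.

**Theorem 2.** *Let $\kappa\in[0,1/2]$, $\ell=\ln(dp/\varepsilon)$ and $d\ge\ell^2$. For every randomized booster there are a dataset of size $\operatorname{poly}(d,p,1/\varepsilon)$, a class of complexity $d$, and a learner with gap $\kappa$ on which it needs $\Omega(W_{d/\ell^2}(\varepsilon))$ deliveries. The class consists of stumps with prescribed leaf values.*

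Since
$$\frac{\varepsilon W_d(\varepsilon)}p=\frac1p+\min\{1,\ \kappa^2d+(d\varepsilon^2)^{1/3}\},$$
Theorems 1 and 2 give the speedup stated in the abstract.

**Analysis: The Need for Randomness.** Cheng et al. asserted that sampling is needed for asynchronous training even when computing resources are plentiful. The following is a worst-case form of that assertion.

**Theorem 3.** *For every $p$ and every deterministic booster, there is an instance with $O(p/\varepsilon)$ rows, a real-valued class of complexity $O(\log(1/\varepsilon))$, and an exact learner on which it needs $\Omega(p/\varepsilon)$ deliveries.*

### C. Sparse Datasets

Now let $H=\{\pm h_1,\dots,\pm h_P\}$, with one function per feature. For example, $h_j$ may be the normalized indicator of the rows containing feature $j$. The data are **$s$-sparse** if at most $s$ of the $h_j$ are nonzero on any row.

In this subsection a job may also name a feature subset $S$. If $S$ is nonempty, the learner returns an index $j\in S$, together with $h_j$, such that
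$$|\langle g,h_j\rangle|\ge\tfrac12\max_{i\in S}|\langle g,h_i\rangle|.$$
The answer is a fixed function of $(g,S)$.

**Algorithm 2: Sparse asynch-IGB**

**For Server:** put $\lambda=\varepsilon/32$ and $K=\emptyset$, and repeat the following.

1. Minimize $\Phi(w)=L(\sum_jw_jh_j)+\lambda\sum_j|w_j|$ over $w$ supported on $K$.
2. Put $F=\sum_jw_jh_j$. Open an epoch by publishing $r=-\nabla L(F)$.
3. Accept the first $p$ deliveries of jobs started in this epoch, and add their indices to $K$.

**For Worker:** repeatedly pull $r$, put each feature in $S$ independently with probability $1/p$, and push the learner's answer to $(r,S)$.

**Theorem 4.**

*(a) On $s$-sparse data and every schedule, Algorithm 2 reaches an $\varepsilon$-solution after*
$$O\Big(\frac{\min\{s,p\}}\varepsilon+\frac p{\varepsilon^{1/3}}\Big)$$
*deliveries in expectation, for any $N$ and $P$.*

*(b) Every booster needs $\Omega(1/\varepsilon+p/\varepsilon^{1/3})$ deliveries on some $2$-sparse instance, even with an exact learner and arbitrary feature subsets. The instance may have exponentially many rows.*

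*(c) Fix $q>0$. A booster whose subsets keep each feature independently with probability at least $q$ needs $\Omega(p/\varepsilon)$ deliveries on some dense instance with a learner of gap $1/2$.*

**General Conclusion.** In the worst case over our model:

1. Randomizing the target gives only constant speedup once $\kappa\ge\ell/\sqrt d$.
2. Below that threshold, the number of useful workers grows as $1/(\kappa^2d)$ until it reaches $(d\varepsilon^2)^{-1/3}$, up to logarithms.
3. Without randomness, even exact trees give only constant speedup.
4. For additive models with bounded row sparsity, a factor-two learner with feature sampling and refitting supports $\Theta(\varepsilon^{-2/3})$ workers at linear speedup.

## VI. Conclusion

We determined, up to logarithmic factors, the worst-case number of calls that asynchronous gradient boosting makes to an inexact tree learner. The results give precise roles to the three conditions proposed in [1]: randomization, accurate trees and sparse data.

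The guarantees concern training loss and two new algorithms, and we report no experiments. Algorithm 1 uses Gaussian noise in place of row sampling, and Algorithm 2 refits at the server. Two questions remain open: guarantees for deep greedy trees, and the best dependence on a growing sparsity $s$.

## References

[1] D. Cheng, F. Xia, S. Li, Y. Zhang, "Asynch-SGBDT: Train a stochastic gradient boosting decision tree in an asynchronous parallel manner," arXiv:1804.04659, 2018.

[2] J. Friedman, "Greedy function approximation: a gradient boosting machine," *Ann. Statist.*, 2001.

[3] P. Long, R. Servedio, "Algorithms and hardness results for parallel large margin learning," *JMLR*, 2013.

[4] A. Karbasi, K. G. Larsen, "The impossibility of parallelizing boosting," arXiv:2301.09627.

[5] X. Lyu, H. Wu, J. Yang, "The cost of parallelizing boosting," arXiv:2402.15145.

[6] A. da Cunha, M. M. Høgsgaard, K. G. Larsen, "Optimal parallelization of boosting," arXiv:2408.16653.

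[7] M. Tiomoko, "Small steps or many trees? An exact theory of boosting in high dimensions," arXiv:2612.10720.

[8] J. Duchi, P. Bartlett, M. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, 2012.

[9] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford, "Complexity of highly parallel non-smooth convex optimization," *NeurIPS*, 2019.

[10] Y. Carmon et al., "ReSQueing parallel and private stochastic convex optimization," arXiv:2301.00457.

[11] A. S. Suggala, P. Netrapalli, "Follow the perturbed leader: optimism and fast parallel algorithms for smooth minimax games," arXiv:2006.07541.

[12] O. Devolder, F. Glineur, Y. Nesterov, "Intermediate gradient methods for smooth convex problems with inexact oracle," CORE discussion paper, 2013.

[13] A. Ustimenko, L. Prokhorenkova, "SGLB: Stochastic gradient Langevin boosting," arXiv:2001.07248.

[14] M. Zhang, J. Lucas, G. Hinton, J. Ba, "Lookahead optimizer: k steps forward, 1 step back," *NeurIPS*, 2019.

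[15] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[16] K. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[17] P. Richtárik, M. Takáč, "Parallel coordinate descent methods for big data optimization," *Math. Program.*, 2016.

[18] M. Jaggi, "Revisiting Frank–Wolfe: projection-free sparse convex optimization," *ICML*, 2013.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[20] N. Nisan, A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

## Appendix

### A. Proof of Theorem 1

Let $F^*$ attain $L_2$, and put $e(F)=L(F)-L_2$. Every update is a convex combination, so all forests lie in $4\operatorname{conv}H$.

**Lemma 3.** *Suppose $L_2-L_4\le4\Delta$ and a stage starts with $e(F)\le2\Delta$. Then its output has $e(F)\le\Delta$ with probability at least $1/2$, conditionally on all earlier deliveries.*

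*Proof.* Follow the stage until it first holds a forest with $e(F)\le\Delta$ or exhausts a budget. Let $n$ count the trees accepted by then, and $m$ the epochs closed by the gradient test. For the analysis only, close the last epoch if it is open.

**Step 1: one accepted tree.** Smoothness and $L\ge0$ give $\|\nabla L(0)\|^2\le2L(0)\le2$. Hence $\|r\|\le6$ and $\|4h-F\|\le8$. Also $0\le\beta\omega-v\le\beta^2\omega^2/4$. The forest $F^+$ produced by line 4 therefore satisfies
$$L(F^+)-L(F)\le-v\langle r,4h-F\rangle+32v^2\le-\beta\omega\langle r,4h-F\rangle+44\beta^2\omega^2 .$$

The schedule is fixed, so the noise of a job is independent of all earlier deliveries. Those deliveries determine $F$, $x$, $c$ and whether the job is accepted. Line 5 ensures $\|z-c\|\le\sigma$, so Lemma 1 applies with $44\,\mathbb E\omega^2\le120$. Convexity gives $\langle r,F^*-F\rangle\ge e(F)>\Delta$. Thus
$$\mathbb E[L(F^+)-L(F)\mid\text{past}]\le-\beta\Delta-\beta\langle r,4\mu(z)-F^*\rangle+120\beta^2.\tag{3}$$

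**Step 2: all accepted trees.** We have $B/\alpha\le2/\beta$, $4\sigma\sqrt d=\Delta/4$ and $\langle g,F^*\rangle\le2\|g\|_*$ for every $g$. On every sample path, Lemma 2 gives
$$\sum_{t\le n}\langle r_t,4\mu(z_t)-F^*\rangle\ge-\Big(n+\frac2\beta\Big)\frac\Delta4 .$$
Let $D$ be the sum of the loss changes made by line 4. Sum (3) up to our bounded stopping time and use $120\beta^2=\beta\Delta/4$:
$$\mathbb ED\le-\frac{\beta\Delta}2\,\mathbb En+\frac\Delta2.\tag{4}$$

**Step 3: the checkpoints.** Summing (2) over epochs gives
$$e(F_{\rm end})-e(F_{\rm start})\le\frac D2-\frac{m\sigma^2}{8\alpha^2}.$$
By the hypotheses, the left side is at least $-6\Delta$. With (4), this yields
$$\frac{\beta\Delta}4\,\mathbb En+\frac{\sigma^2}{8\alpha^2}\,\mathbb Em\le7\Delta .$$
Hence $\mathbb En\le28/\beta$ and $\mathbb Em=O(\alpha^2d/\Delta)$.

**Step 4: the deliveries.** At most $1+\min\{n,\,m+n/B\}$ epochs are opened. Each opening makes at most $p$ jobs obsolete. The expected number of deliveries is therefore
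$$O\Big(\frac1\Delta+p\min\Big\{\frac1\Delta,\ \frac{\alpha^2d}\Delta+\frac1\alpha\Big\}\Big).$$
If $\alpha=\beta$, then $(d/\Delta)^{1/3}\ge1/\beta$, so $W_d(\Delta)=(p+1)/\Delta$. Otherwise
$$\frac{\alpha^2d}\Delta+\frac1\alpha\le\frac{4\kappa^2d}\Delta+2\Big(\frac d\Delta\Big)^{1/3}.$$
In both cases the expectation is $O(W_d(\Delta))$. For large $C$, Markov's inequality shows that each budget is exhausted before success with probability at most $1/4$. ∎

We now combine the stages. Put $\Gamma=L_1-L_2\ge0$. Convexity gives $L_2\le\frac23L_1+\frac13L_4$, so $L_2-L_4\le2\Gamma$.

Consider the invariant that $e(F)\le\max\{2^{-j},\Gamma\}$ after level $j$. It holds for $j=0$ because $L(0)\le1$. Assume it for $j-1$, and let $\Delta=2^{-j}$. No stage increases the loss, so the invariant persists if $\Gamma\ge2\Delta$. Otherwise Lemma 3 applies to every stage of level $j$, and all of them fail with probability at most $\delta2^{-(J-j+1)}$.

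With probability at least $1-\delta$, the output thus satisfies
$$L(F)\le L_2+\max\{\varepsilon,\Gamma\}\le L_1+\varepsilon.$$
Finally, $W_d(2^{-j})\le2\cdot2^{-(J-j)/3}W_d(\varepsilon)$. Summing the two budgets over all stages gives the bounds on deliveries and trees. ∎

### B. Proof of Theorem 2

Under round robin, divide the deliveries into rounds of $p$. The targets of round $k$ depend only on the booster's coins and the answers of earlier rounds. Call $\langle g,h\rangle$ the *score* of $h$ on target $g$.

**Step 1: the term $1/\varepsilon$.** Take $N=\lfloor1/(5\varepsilon)\rfloor$. Let $e_1,\dots,e_N$ be the normalized row indicators, $H=\{\pm e_i\}$ and $y=\frac1N\sum_ie_i$. Then $L_1=0$, while any combination of at most $N/2$ trees has loss at least $1/(4N)>\varepsilon$. The complexity is $2\ln(2N)\le d$. It remains to prove the term proportional to $p$.

**Step 2: the instance.** Put $d'=d/\ell^2$. For a small absolute constant $c_0$, let
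$$n=\Big\lfloor c_0\min\Big\{\frac1\varepsilon,\ \max\Big\{\frac{\kappa^2d'}\varepsilon,\Big(\frac{d'}\varepsilon\Big)^{1/3}\Big\}\Big\}\Big\rfloor\ge1.$$
We show that $n$ rounds do not suffice. Set
$$M=12n,\quad\rho^2=512n\varepsilon\le1,\quad N=\lceil(dp/\varepsilon)^4\rceil,\quad m=\Big\lfloor\frac d{4\ln N}\Big\rfloor\ge\frac{d'\ell}{40}.$$
There are two cases.

- **Case I**, when $\kappa^2d'/\varepsilon\ge(d'/\varepsilon)^{1/3}$: put $\theta=\kappa/2$ and $a_i=1$.
- **Case II**, otherwise: put $\theta=1/(4n)$ and $a_i=1-\min\{i-1,n\}/(2n)$.

Let $b$ be the all-ones vector, and let $\phi_1,\dots,\phi_M$ be independent uniform sign vectors. The labels are $y=b/4$. The class contains the stumps $\pm h_i$, where
$$h_i=a_i(b+\rho\phi_i)/2.$$
It also contains the *decoys* $\pm\sqrt{N/|A|}\,\mathbf 1_A$ for all row sets $A$ with $1\le|A|\le m$. All norms are at most $1$. Moreover $|H|\le2N^m+2M\le N^{2m}$, so $H$ has complexity $d$.

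Order the class with the decoys first, followed by $\pm h_1,\pm h_2,\dots$. Let $H_k$ consist of the decoys and $\pm h_1,\dots,\pm h_k$.

For a target $g$, let $D(g)$ be the best decoy score and let $t=|\langle g,b\rangle|$. In Case I, if $t>D(g)$, the learner's *candidate* is the first $\pm h_i$ with score at least $(t-\theta D(g))/2$. The learner returns it if it exists and has score at least $(1-\kappa)\|g\|_*$. In all other situations the learner returns the first exact maximizer. It has gap $\kappa$.

**Step 3: decoys limit the useful noise.** The $k$-th largest positive coordinate of $g/\sqrt N$ is at most $D(g)/\sqrt{\min\{k,m\}}$. The same holds for $-g$. Since $N\ge2m^2$,
$$\|g\|^2\le(2m+N/m)D(g)^2\le2ND(g)^2/m .$$
For $g$ independent of $\phi_i$, Hoeffding's inequality now gives
$$\Pr\big[\rho|\langle g,\phi_i\rangle|>\theta D(g)\big]\le2\exp\Big(-\frac{\theta^2m}{4\rho^2}\Big)\le2e^{-3\ell}.\tag{5}$$
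For the last inequality, the exponent is a constant times $\kappa^2m/(n\varepsilon)$ in Case I and a constant times $m/(n^3\varepsilon)$ in Case II. In each case it exceeds $3\ell$ when $c_0$ is small.

**Step 4: one new feature per round.** Consider a truncated run that answers round $k$ by applying the learner's rule to $H_k$. Its round-$k$ targets are independent of $\phi_k,\dots,\phi_M$. There are at most $npM\le e^{2\ell}$ target–feature pairs. By (5), with probability at least $19/20$,
$$\rho|\langle g,\phi_i\rangle|\le\theta D(g)\quad\text{for all }k\le n,\text{ all round-}k\text{ targets }g,\text{ and all }i\ge k.\tag{6}$$

We claim that under (6) the true run equals the truncated run. By induction, it suffices to compare their answers to one round-$k$ target $g$. If $g=0$, both return the first decoy. Otherwise $D=D(g)>0$, and for $i\ge k$,
$$a_i(t-\theta D)/2\le|\langle g,h_i\rangle|\le a_i(t+\theta D)/2.$$

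- If $t\le D$, every tree outside $H_k$ scores less than $D$. Both runs return the same maximizer.
- If $t>D$ in Case II, then $(a_k-a_i)t\ge t/(2n)>2\theta D$ for $i>k$. So one of $\pm h_k$ strictly beats every tree outside $H_k$, and the maximizers agree.
- If $t>D$ in Case I, one of $\pm h_k$ qualifies as a candidate. Both runs therefore have the same candidate. Since $(1-\kappa)(t+\theta D)\le t-\theta D$, no tree outside $H_k$ can cause its rejection. If it is rejected, some tree in $H_k$ strictly beats every tree outside, and the maximizers agree.

Thus all trees delivered in the first $n$ rounds belong to $H_n$.

**Step 5: these trees do not suffice.** By Hoeffding's inequality, with probability at least $19/20$, all inner products between distinct members of $b,\phi_1,\dots,\phi_M$ have magnitude at most $1/(4(M+1))$.

The delivered decoys are supported on a set $U$ of at most $npm$ rows. Zeroing these rows changes each Gram entry by at most $npm/N\le1/(4(M+1))$. Both before and after this change, the Gram eigenvalues lie in $[1/2,3/2]$.

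Outside $U$, the output has the form $F=\sum_{i\le n}w_i(b+\rho\phi_i)$. Therefore
$$L(F)\ge\frac14\Big[\Big(\frac14-\sum_iw_i\Big)^2+\rho^2\sum_iw_i^2\Big]\ge\frac{\rho^2}{64(n+\rho^2)}\ge\frac{\rho^2}{128n}.$$
On the other hand, $a_i\ge1/2$ implies $\frac1{4M}\sum_{i\le M}(b+\rho\phi_i)\in\operatorname{conv}H$. This gives $L_1\le3\rho^2/(64M)=\rho^2/(256n)$. Hence
$$L(F)-L_1\ge\frac{\rho^2}{256n}=2\varepsilon.\tag{7}$$
This holds with probability at least $9/10$ over the instance and the coins. By averaging, it holds with that probability on some fixed instance. ∎

### C. Proof of Theorem 3

Let $n=\lfloor1/(512\varepsilon)\rfloor$, $M=12n$ and $N=np+M+1$. Use the labels and the vectors $\pm h_i$ of Case II, with $\rho=1$ and no decoys. The complexity is $2\ln(2M)$.

Choose the $\phi_i$ while simulating the deterministic booster. Once the targets of round $k$ are determined, pick a unit vector $\phi_k$ orthogonal to $b$, to $\phi_1,\dots,\phi_{k-1}$, and to all targets so far. Answer that round with the first maximizer in $H_k$. After round $n$, pick the remaining $\phi_i$ in the same way.

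For a round-$k$ target $g$ and $i\ge k$, we have $|\langle g,h_i\rangle|=a_i|\langle g,b\rangle|/2$, which is nonincreasing in $i$. Every answer was therefore the first maximizer in the final class $H$. The vectors $b,\phi_1,\dots,\phi_M$ are orthonormal, so the calculation leading to (7) gives excess loss at least $1/(256n)>\varepsilon$. ∎

### D. Proof of Theorem 4

**Part (a).** Each epoch uses at most $2p$ deliveries. The schedule is fixed, so its $p$ accepted subsets are independent of each other and of the earlier epochs.

Let $w^\circ$, with $\sum_j|w_j^\circ|\le1$, attain $L_1$. Define
$$G=\Phi(w)-\Phi(w^\circ),\qquad U=\sum_{j\notin K}|w^\circ_j|.$$
Both are nonincreasing and initially at most $1$. Since $L(F)\le L_1+\lambda+G$, it suffices to reach $G\le\varepsilon/2$.

Consider an epoch that starts with $G\in(\Delta,2\Delta]$, where $\varepsilon/2\le\Delta\le1$. Note that $\lambda\le\Delta/16$. Put $z_j=|\langle r,h_j\rangle|$.

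*Step 1: useful features exist.* Optimality of $w$ gives $z_j\le\lambda$ for $j\in K$, and $\langle r,F\rangle=\lambda\sum_j|w_j|$. Convexity of $L$ then gives $G\le\sum_j|w_j^\circ|z_j$. Let
$$V=\{j:z_j\ge\Delta/2\},\qquad V'=\{j:z_j\ge\Delta/4\},\qquad a=\sum_{j\in V}|w^\circ_j|.$$
Then $\sum_{j\in V}|w^\circ_j|z_j\ge\Delta/2$. So $a>0$, and some $j\in V$ has $z_j\ge\Delta/(2a)$.

*Step 2: their gains add.* Suppose a nonempty set $A$ of features with $z_j\ge\Delta/8$ is delivered, and put $s'=\min\{s,|A|\}$. None of them is in $K$. Cauchy–Schwarz on each row gives
$$\Big\|\sum_{j\in A}c_jh_j\Big\|^2\le s'\sum_{j\in A}c_j^2.$$
Give each $j\in A$ the coefficient $\operatorname{sign}(\langle r,h_j\rangle)(z_j-\lambda)/s'$. By smoothness, the next refit lowers $G$ by at least
$$\sum_{j\in A}\frac{(z_j-\lambda)^2}{2s'}\ge\sum_{j\in A}\frac{z_j^2}{8s'}.\tag{8}$$

We track the nonincreasing potential $\Psi=\max\{G,0\}/\Delta+U\in[0,3]$.

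*Step 3: many useful features.* Suppose $|V'|>p/2$. A subset meets $V'$ with probability at least $1-e^{-1/2}>1/3$, and the learner then returns a feature with $z_j\ge\Delta/8$.

One job returns feature $j$ with some probability $\pi_j\le1/p$. The epoch therefore returns it with probability $1-(1-\pi_j)^p\ge p\pi_j/2$. Thus the set $A$ of all delivered features with $z_j\ge\Delta/8$ has $\mathbb E|A|\ge p/6$, and always $|A|\le p$. By (8), the expected decrease of $\Psi$ is at least
$$\frac16\min\Big\{1,\frac{p\Delta}{512\min\{s,p\}}\Big\}.$$

*Step 4: few useful features.* Suppose $|V'|\le p/2$. For $j\in V$, a subset satisfies $S\cap V'=\{j\}$ with probability at least $1/(2p)$. The learner must then return $j$. Each $j\in V$ therefore enters $K$ with probability at least $1/3$.

If $a\ge\Delta^{1/3}$, the expected decrease of $U$ is at least $\Delta^{1/3}/3$. Otherwise some $j\in V$ has $z_j\ge\Delta^{2/3}/2$. Applying (8) to $A=\{j\}$ shows that the expected decrease of $\Psi$ is at least $\Delta^{1/3}/96$.

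*Step 5: summation.* The total decrease of $\Psi$ is at most $3$. So the expected number of epochs with $G\in(\Delta,2\Delta]$ is
$$O\Big(\frac{\min\{s,p\}}{p\Delta}+\Delta^{-1/3}\Big).$$
Sum over $\Delta=2^i\varepsilon/2\le1$ with $i\ge0$, and multiply by $2p$.

**Part (b).** The instance in Step 1 of Appendix B is $1$-sparse and gives the term $1/\varepsilon$.

For the other term, let $n+1=\lfloor(5\varepsilon)^{-1/3}\rfloor$ and $M=10\cdot2^nnp$. The rows are the nodes of a complete $M$-ary tree of depth $n$, with normalized indicators $e_u$. Each internal node $u$ independently picks a uniform child $\chi(u)$. Define
$$h_u=(e_u+e_{\chi(u)})/\sqrt2\ \text{ for internal }u,\qquad h_u=e_u\ \text{ for leaves }u.$$
The data are $2$-sparse. The learner is exact and breaks ties by a fixed order of the indices.

Let $u_0$ be the root, $u_{k+1}=\chi(u_k)$, and $y=e_{u_0}/(\sqrt2(n+1))$. The identity
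$$\frac{e_{u_0}}{\sqrt2}=\sum_{k<n}(-1)^kh_{u_k}+\frac{(-1)^n}{\sqrt2}h_{u_n}$$
shows that $L_1=0$. The vector $\sum_{k\le n}(-1)^ke_{u_k}$ is orthogonal to every feature except $h_{u_n}$. Projecting on it shows that a forest without $h_{u_n}$ has loss at least $1/(4(n+1)^3)>\varepsilon$.

Let $E_k$ be the event that $h_{u_k}$ is delivered in the first $k$ rounds, so $\Pr[E_0]=0$. Fix the booster's coins and $k<n$. Form a second instance by resampling $\chi(u_k)$. It has the same law as the first and differs only in the vector $h_{u_k}$.

If $E_k$ occurs in neither instance, their first $k$ rounds have identical answers. Their targets then agree through round $k+1$. In that case, $E_{k+1}$ can occur in the first instance only if its $u_{k+1}$ is the best allowed index of depth $k+1$ for one of these jobs. The second instance determines these at most $np$ indices. Given the second instance, the original $u_{k+1}$ is uniform among $M$ children. Hence
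$$\Pr[E_{k+1}]\le2\Pr[E_k]+np/M.$$
It follows that $\Pr[E_n]\le2^nnp/M=1/10$. Averaging yields a fixed instance that needs $np$ deliveries.

**Part (c).** Use the instance of Appendix B, Steps 2–5, with $\kappa=1/2$ and $d$ large enough that $d\ge4\ell^2$. Then $n=\Omega(1/\varepsilon)$.

Repeat every feature so often that, with probability at least $9/10$, each of the $np$ subsets contains a copy of every original feature. On such a subset, the learner follows its previous rule and returns the first available copy. On any other subset it answers exactly.

The copy index reveals nothing further about the $\phi_i$. The earlier argument therefore applies, and the booster fails with probability at least $4/5$. ∎
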